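\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gc}{\mathcal G^{\mathrm c}}
\newcommand{\Gs}{\mathcal G^{\mathrm{st}}}
\newcommand{\En}{\mathcal E}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\SOCP}{\mathsf{SOCP}}
\newcommand{\DOT}{\mathsf{DOT}_N}

\title{\Large\bf Discretized Dynamic Optimal Transport on Surfaces Is as Hard at High Accuracy as General Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lin and Zhou rewrote the finite-element discretization of dynamic optimal transport (DOT) on a triangulated surface as a highly structured second-order cone program. This paper proves a converse. For every fixed number of time steps, computing the discrete transport cost to high accuracy is equivalent to deciding approximate feasibility of a general sparse linear or second-order cone program over a box. The reductions take time linear in the size and polynomial in the number of bits of precision. The hard instances have strictly positive marginals and lie on embedded surfaces with boundary whose mesh angles are all between $59^\circ$ and $61^\circ$. Even on a uniformly triangulated flat parallelogram, the marginals alone encode an arbitrary dense $r\times d$ linear program with $L$-bit data, using $O(rdL^2)$ triangles. A nearly linear time high-accuracy DOT solver for this flat mesh would therefore solve dense linear programs in nearly linear time.

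\medskip
\noindent{\bf MSC codes:} 49Q22, 68Q25, 90C05, 90C60
\end{abstract}

\section{Introduction}
In the dynamic optimal transport (DOT) model of Benamou and Brenier \cite{bb}, the quadratic Wasserstein distance is obtained from the least kinetic energy of a flow joining two measures. Lavenant, Claici, Chien and Solomon \cite{lccs} discretized this model on triangulated surfaces, and Lavenant \cite{lav} proved that the discretization converges. The discrete problem is convex but expensive to solve. Chen, Lin and Zhou \cite{clz} recently cast it as a second-order cone programming (SOCP) problem and obtained an augmented Lagrangian method that is several times faster in practice than its predecessors.

Their cone program looks very special. It has one small cone for each vertex and time step, its coefficients are fixed by the mesh, and the linear systems in their method are Poisson equations or diagonal. This paper asks how much can be gained from that structure when high accuracy is required. On general surfaces, we show that nothing can be gained in the worst-case exponent of the running time.

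\subsection{Related works}
Algorithms for discretized DOT include proximal splitting \cite{ppo}, preconditioned interior-point methods \cite{ftnb}, linearized ADMM \cite{dlx}, and the SOCP approach on Cartesian grids \cite{clz0} and surfaces \cite{clz}. We know of no hardness result for these discrete problems. The $\#\mathsf P$-hardness of static transport in \cite{tskn} concerns implicitly described measures in growing dimension.

For flow problems, two kinds of behavior are known. Minimum-cost flow, which includes static transport on an explicitly given graph, can be solved to high accuracy in almost linear time, even with edge-separable convex costs \cite{cklpps}. Two-commodity flow, on the other hand, is as hard as linear programming (LP). Itai \cite{itai} proved this for polynomial-time reductions, and Ding, Kyng and Zhang \cite{dkz} for nearly linear time reductions, following the work of Kyng and Zhang \cite{kz} on linear equations. The theorem of \cite{dkz} is the model for ours, but its construction chooses a directed network and its capacities freely, and neither is available in DOT.

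Several auxiliary steps below use known ideas. Breaking a linear program into additions and halvings is standard; see \cite{itai,pw,dkz}. Pr\r{u}\v{s}a and Werner \cite{pw} also remove crossings to obtain planar instances. Our crossing imitates the classical one made of three exclusive-or gates \cite{mccoll}. Our routing of ribbons by order-preserving stages is in the spirit of the queue layouts of subdivided graphs in \cite{dw}. The passage from SOCP to LP is due to Ben-Tal and Nemirovski \cite{bn}.

\subsection{Motivation and obstacles}
DOT moves a single commodity, so one might expect it to behave like minimum-cost flow. Indeed, there are clear obstacles to encoding anything in it. On an equilateral mesh the constraints have no adjustable coefficients, and the marginals enter only the objective. The constraints discretize $\partial_t\phi+\frac12\|\nabla\phi\|^2\le0$, so they do not bound the gradient: any gradient is allowed if $\phi$ decreases fast enough in time.

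We overcome this by placing the mass on islands separated by near-vacuum, and prescribing a small motion inside each island. This motion fixes the potential on the island up to an additive constant. It also fixes the time derivative of the potential at the adjacent empty vertices. There the constraint becomes a true bound on the gradient, with a value that we control. Where several islands meet, the bound relates their additive constants. These constants will be the unknowns of the linear program.

\subsection{Contributions}
Write $s$ for the size of an instance and $L\ge\log_2s$ for the number of bits of precision. Section~\ref{sec:problems} gives the exact definitions.

\paragraph{Encoding}
Every system of linear inequalities over a box can be encoded in strictly positive marginals. A difference of two transport costs decides approximate feasibility, and for a feasible system every nearly optimal potential yields an approximate solution (Theorems~\ref{thm:encode} and~\ref{thm:reduction}). One construction works for all numbers $N$ of time steps, with constants independent of $N$.

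\paragraph{Surfaces}
For fixed $N$ and any $a\ge1$, the discrete cost can be computed in time $s^aL^{O(1)}$ if and only if approximate feasibility of general LP, or of general SOCP, over a box can be decided in such time (Theorem~\ref{thm:main}). This holds already for embedded, almost equilateral meshes with boundary.

\paragraph{Flat domains}
An $s^aL^{O(1)}$ algorithm for uniformly triangulated parallelograms decides approximate feasibility of dense $r\times d$ programs in time $(rd)^aL^{O(1)}$ (Theorem~\ref{thm:flat}).

\medskip
These are lower bounds relative to linear programming; we claim no unconditional superlinear bound on running time. The marginals vary on the scale of the mesh, and the accuracy needed is $2^{-CL}$ with a large constant $C$. This is inverse polynomial when $L=O(\log s)$, but it is much finer than the tolerances in the experiments of \cite{clz}.

\subsection{Organization}
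Section~\ref{sec:pre} states the problems. Section~\ref{sec:encode} encodes inequalities of one special form in the marginals. Section~\ref{sec:layout} brings a general linear program into that form and draws it on a mesh. Section~\ref{sec:complexity} derives the complexity results, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\one_S$ for the indicator of a set $S$, and $\one$ for the vector of ones. Inequalities between vectors hold entrywise, and $O(\cdot)$ for a vector refers to the maximum norm. The letter $C$ denotes constants that may change from line to line. All constants are absolute, except in Proposition~\ref{prop:upper}, where they may depend on $N$.

\subsection{The discretized DOT problem}
A \emph{mesh} is a connected triangulated surface, possibly with boundary, with vertex set $V$ and a set $T$ of nondegenerate triangles. Put $n:=|V|$. Let $T_v$ be the set of triangles containing $v$, let $|f|$ be the area of $f$, and let $|v|:=\frac13\sum_{f\in T_v}|f|$. For $u\in\R^V$, denote by $\nabla_fu$ the gradient of its linear interpolant on $f$. Define $\Gamma(u,u')\in\R^V$ by
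\[
\Gamma_v(u,u'):=\frac1{3|v|}\sum_{f\in T_v}|f|\,\langle\nabla_fu,\nabla_fu'\rangle,
\qquad \Gamma(u):=\Gamma(u,u).
\]
For $N\ge1$, let $\Gc:=\{0,\dots,N\}$ and $\Gs:=\{\frac12,\dots,N-\frac12\}$. A potential $\varphi=(\varphi_k)_{k\in\Gc}$, with $\varphi_k\in\R^V$, is \emph{feasible} if
\[
g_k(\varphi):=N\big(\varphi_{k+\frac12}-\varphi_{k-\frac12}\big)
+\tfrac14\Gamma\big(\varphi_{k-\frac12}\big)+\tfrac14\Gamma\big(\varphi_{k+\frac12}\big)\le0
\qquad\forall\,k\in\Gs .
\]
For mass vectors $m_0,m_N\in\R^V_+$ with equal sums, the discrete cost is
\begin{equation}\label{eq:dot}
W(m_0,m_N):=\max\big\{\langle m_N,\varphi_N\rangle-\langle m_0,\varphi_0\rangle\ \big|\ \varphi\text{ feasible}\big\}.
\end{equation}
Up to the sign of the objective, this is the problem of \cite[Section 2.2]{clz} for the densities $m_{0,v}/|v|$ and $m_{N,v}/|v|$. The maximum is attained \cite[Theorem 3.1]{clz}. Since $W$ is positively homogeneous, we normalize the total mass only at the end.

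Let $\omega_0=\omega_N:=\frac1{2N}$ and $\omega_k:=\frac1N$ for $0<k<N$. For a family $(\rho_k)_{k\in\Gs}$, set $\hat\rho_0:=\rho_{1/2}$, $\hat\rho_N:=\rho_{N-1/2}$, and $\hat\rho_k:=\frac12(\rho_{k-1/2}+\rho_{k+1/2})$ for the other $k\in\Gc$. Summation by parts gives, for arbitrary $\varphi$ and $\rho_{-1/2},\dots,\rho_{N+1/2}\in\R^V$,
\begin{multline}\label{eq:parts}
\langle\rho_{N+\frac12},\varphi_N\rangle-\langle\rho_{-\frac12},\varphi_0\rangle
=\frac1N\sum_{k\in\Gs}\langle\rho_k,g_k(\varphi)\rangle\\
+\sum_{k\in\Gc}\Big(\langle\rho_{k+\frac12}-\rho_{k-\frac12},\varphi_k\rangle
-\frac{\omega_k}2\langle\hat\rho_k,\Gamma(\varphi_k)\rangle\Big).
\end{multline}

\subsection{The computational problems}\label{sec:problems}
An instance has a size $s\ge2$ and an integer precision $L\ge\log_2s$. Every number in it is a quotient of integers with at most $L$ bits.
\begin{itemize}
\item $\SOCP$. The input is a system of constraints $\|Q_ix+e_i\|\le\langle a_i,x\rangle+b_i$ for $x\in[-1,1]^d$, and $s$ is the total number of variables, rows and nonzero coefficients. The answer must be ``yes'' if the system is feasible, and ``no'' if it remains infeasible when $2^{-L}$ is added to every $b_i$. Otherwise either answer is allowed.
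\item $\LP$. This is the special case $Ax\le b$, $x\in[-1,1]^d$, with $A\in\mathbb Q^{r\times d}$.
\item $\DOT$. The input is a mesh in $\R^3$ with $s$ triangles and two probability vectors $m_0,m_N$. The output is $W(m_0,m_N)$ with error at most $2^{-L}$.
\end{itemize}
Optimization versions of the first two problems reduce to these by bisection. A problem \emph{has exponent} $a\ge1$ if a random access machine solves it in time $s^aL^{O(1)}$. Our reductions are deterministic, so the results apply to deterministic and to bounded-error randomized algorithms.

\section{Encoding linear inequalities in the marginals}\label{sec:encode}
A \emph{mean system} has unknowns $y_i$, $i\in I$, and constraints
\begin{equation}\label{eq:mean}
\ell_j(y):=\tfrac58y_{j_1}+\tfrac38y_{j_2}-y_{j_3}\le\beta_j\quad(j\in J),
\qquad \ell_j(y)=\beta_j\quad(j\in E),
\end{equation}
where $E\subset J$, $|\beta_j|\le1$, and $j_1,j_2,j_3\in I$ need not be distinct. Each $\ell_j$ vanishes on constant vectors. An \emph{$\eta$-solution} violates each constraint by at most $\eta$. The system is \emph{signed} if it comes with $\sigma\in\{\pm1\}^I$ such that $\sigma_{j_1}=\sigma_{j_2}=1$ and $\sigma_{j_3}=-1$ for all $j$.

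In this section the mesh is \emph{equilateral}: it is an abstract mesh in which all edges have length $\sqrt2$ and $|T_v|\le6$ for all $v$. Then
\begin{equation}\label{eq:gamma}
\Gamma_v(u)=\frac1{3|T_v|}\sum_{f\in T_v}\ \sum_{\{x,x'\}\text{ edge of }f}(u_x-u_{x'})^2 .
\end{equation}
Distances are graph distances. In the triangular lattice we write $(p,q)$ for the point $p(1,-1,0)+q(1,0,-1)$. Its distance from the origin is $\max\{|p|,|q|,|p+q|\}$.

A \emph{layout} of a signed mean system consists of nonempty connected sets $P_\alpha\subset V$, $\alpha\in I\sqcup J$, with marked vertices $p_\alpha\in P_\alpha$. The sets $P_i$, $i\in I$, are called \emph{wires}. The sets $P_j=\{p_j\}$, $j\in J$, are singletons called \emph{gates}. We require the following.
\begin{itemize}
\item[(L1)] Any two of the sets $P_\alpha$ are at distance at least $5$.
\item[(L2)] Within distance $6$ of a gate $p_j$, the mesh is a copy of the lattice with origin $p_j$. The only wire or gate vertices at distance $5$ from $p_j$ are the four \emph{terminals}
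\[
(3,2)\in P_{j_1},\qquad(5,-3)\in P_{j_2},\qquad(-3,-2),\,(-5,3)\in P_{j_3}.
\]
\end{itemize}
Fix a layout. Let $S$ be the set of vertices within distance $1$ of some $P_\alpha$. Let $U_\alpha$ be the set of vertices within distance $2$ of $P_\alpha$, and let $U:=\bigcup U_\alpha$. The sets $U_\alpha$ are disjoint by (L1). For $\kappa\in\R^V$, define the symmetric matrix $\Lambda_\kappa$ by $\langle\Lambda_\kappa u,u'\rangle=\langle\kappa,\Gamma(u,u')\rangle$, and put
\[
\Lambda:=\Lambda_{\one_S},\qquad\En(u):=\langle\Lambda u,u\rangle=\sum_{v\in S}\Gamma_v(u).
\]
By \eqref{eq:gamma}, $\Lambda$ is a graph Laplacian with nonnegative weights. Every edge of positive weight lies inside some $U_\alpha$. Every edge with an end in $S$ has weight at least $\frac1{18}$, and these edges connect each $U_\alpha$. Hence
\begin{equation}\label{eq:poincare}
|u_x-u_{x'}|\le\sqrt{18\,n\,\En(u)}\qquad\forall\,x,x'\in U_\alpha .
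\end{equation}

We now define the marginals. Let $0<\theta\le\theta_0/n$, where $\theta_0$ is a sufficiently small absolute constant, and set
\[
\eps:=\theta^4,\qquad M_i:=6\ \ (i\in I),\qquad M_j:=1+\theta\beta_j\ \ (j\in J),\qquad
\psi:=\sum_\alpha M_\alpha\one_{P_\alpha}.
\]
The function $\psi$ vanishes on every triangle that has a vertex outside $S$. Therefore $\Lambda_\kappa\psi$ is supported in $S$ for every $\kappa$. Define $z\in\R^V$ by $\langle z,u\rangle=\sum_{j\in E}\ell_j\big((u_{p_i})_{i\in I}\big)$, and let
\begin{equation}\label{eq:marginals}
m_0:=\one_S-\tfrac\eps2\Lambda\psi+\eps^4\one,\qquad
m_N':=\one_S+\tfrac\eps2\Lambda\psi+\eps^4\one,\qquad
m_N:=m_N'+\eps^4z .
\end{equation}
These vectors have equal sums, their entries lie in $[\eps^4,2]$, and they do not depend on $N$. The objective of \eqref{eq:dot} for $(m_0,m_N)$ is
\begin{equation}\label{eq:F}
F(\varphi)=F_0(\varphi)+\eps^4\langle\one,\varphi_N-\varphi_0\rangle+\eps^4\langle z,\varphi_N\rangle,
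\end{equation}
where $F_0(\varphi):=\langle\one_S+\frac\eps2\Lambda\psi,\varphi_N\rangle-\langle\one_S-\frac\eps2\Lambda\psi,\varphi_0\rangle$. For $(m_0,m_N')$ the last term is absent. The middle term is nonpositive for feasible $\varphi$.

\subsection{A reference potential}
Define $\lambda\in\R^V$ by
\[
\lambda=\Gamma(\psi)\ \text{ on }S,\qquad\Lambda\lambda=0\ \text{ on }U\setminus S,\qquad\lambda=4\ \text{ on }V\setminus U .
\]
Each vertex of $U\setminus S$ has a neighbor in $S$, so this Dirichlet problem has a unique solution. Note that $\Lambda\lambda$ is supported in $S$. By the maximum principle, the values of $\lambda$ on $U_\alpha\setminus S$ are convex combinations of the numbers $\Gamma_v(\psi)$ with $v$ at distance exactly $1$ from $P_\alpha$. By \eqref{eq:gamma}, these numbers are at least $2\cdot6^2/18$ for a wire, and all equal $4M_j^2/18$ for a gate. Thus $\lambda=O(1)$ and
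\begin{equation}\label{eq:lambda}
18\lambda_w=4M_j^2\ \text{ for }w\in U_j\setminus S,\ j\in J,
\qquad\lambda_w\ge4\ \text{ for all other }w\notin S .
\end{equation}

Write $t_k:=k/N-\frac12$ for $k\in\Gc\cup\Gs$. The next result gives a potential that nearly maximizes $F_0$, and bounds the loss caused by leaving it.

\begin{proposition}\label{prop:ref}
There is a potential $\varphi^*_k=\eps\psi-\frac{\eps^2}2t_k\lambda+\xi_k$, with $\xi_k=O(\eps^3)$ supported in $S$, such that $g_k(\varphi^*)=0$ on $S$ for all $k$. Put $F^*:=F_0(\varphi^*)$. For a feasible $\varphi$, define
\begin{equation}\label{eq:DG}
\chi:=\varphi-\varphi^*,\qquad
D:=\Big(\sum_{k\in\Gc}\omega_k\En(\chi_k)\Big)^{1/2},\qquad
G:=-\frac1N\sum_{k\in\Gs}\langle\one_S,g_k(\varphi)\rangle\ge0 .
\end{equation}
Then
\begin{equation}\label{eq:growth}
F_0(\varphi)\le F^*-\tfrac18D^2-\tfrac12G+Cn\eps^6 .
\end{equation}
\end{proposition}

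\begin{proof}
With $\xi_0=0$, the equations $g_k(\varphi^*)=0$ on $S$ read
\[
\xi_{k,v}=\frac1N\sum_{l\in\Gs,\ l<k}\Big(\frac{\eps^2}2\Gamma_v(\psi)
-\frac14\Gamma_v\big(\varphi^*_{l-\frac12}\big)-\frac14\Gamma_v\big(\varphi^*_{l+\frac12}\big)\Big),\qquad v\in S .
\]
If $\|\xi\|_\infty\le\eps^2$, then $\varphi^*_k=\eps\psi+O(\eps^2)$, so the right-hand side is $O(\eps^3)$. Brouwer's theorem gives a solution in this cube, and that solution is $O(\eps^3)$.

For \eqref{eq:growth}, let $\rho_{-1/2}:=\one_S-\frac\eps2\Lambda\psi$ and $\rho_{k+1/2}:=\rho_{k-1/2}+\omega_kd_k$ for $k\in\Gc$, where
\[
d_k:=\eps\Lambda\psi+\eps^2\big(\hat t_k\Lambda_{\Lambda\psi}\psi-\tfrac12t_k\Lambda\lambda\big).
\]
All these vectors are supported in $S$. By symmetry $\sum\omega_kt_k=\sum\omega_k\hat t_k=0$, so $\rho_{N+1/2}=\one_S+\frac\eps2\Lambda\psi$. Hence the left-hand side of \eqref{eq:parts} is $F_0$. For $k\in\Gs$ we have $\rho_k=\one_S+\eps t_k\Lambda\psi+O(\eps^2)$, and so $\rho_k\ge\frac12\one_S$. Subtracting \eqref{eq:parts} for $\varphi^*$ from \eqref{eq:parts} for $\varphi$ yields
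\[
F_0(\varphi)-F^*\le-\tfrac12G-\tfrac14D^2+\sum_{k\in\Gc}\omega_k\langle d_k-\Lambda_{\hat\rho_k}\varphi^*_k,\chi_k\rangle .
\]
Write $\hat\rho_k=\one_S+\eps\hat t_k\Lambda\psi+\kappa_k$, where $\kappa_k=O(\eps^2)$. Then
\[
\Lambda_{\hat\rho_k}\varphi_k^*-d_k=\Lambda\xi_k+\eps\hat t_k\Lambda_{\Lambda\psi}(\varphi_k^*-\eps\psi)+\Lambda_{\kappa_k}\varphi_k^* .
\]
Each of the three terms has the form $\Lambda_\kappa u$, with $\kappa$ supported in $S$ and $\|\kappa\|_\infty\|u\|_\infty=O(\eps^3)$. For such a term,
\[
|\langle\Lambda_\kappa u,\chi_k\rangle|\le C\eps^3\sum_{v\in S}\Gamma_v(\chi_k)^{1/2}\le C\eps^3\sqrt{n\,\En(\chi_k)} .
\]
The sum over $k$ is therefore at most $C\sqrt n\,\eps^3D\le\frac18D^2+Cn\eps^6$, which proves \eqref{eq:growth}.
\end{proof}

\subsection{Constraints between the islands}
An \emph{offset} is a function $c\in\R^V$ that takes a constant value $c_\alpha$ on each $U_\alpha$ and vanishes outside $U$. We write $\ell_j(c)$ for $\ell_j((c_i)_{i\in I})$. We show that, up to small errors, the offsets allowed by the constraints are those with $\Gamma(c)\le\lambda$ outside $S$.

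\begin{proposition}\label{prop:offset}
{\rm(i)} Let $c$ be an offset with $\|c\|_\infty\le1$ and $\Gamma_w(c)\le\lambda_w-\theta^2/18$ for all $w\notin S$. Then $\varphi_k:=\varphi_k^*+\eps c$ is feasible and $F_0(\varphi)=F^*$.

{\rm(ii)} Let $\varphi$ be feasible. Define an offset by $c_\alpha:=\varphi_{N,p_\alpha}/\eps-M_\alpha$, and put $Z:=D+D^2+G$ with $D,G$ as in \eqref{eq:DG}. If $w\in U\setminus S$ has all its neighbors in $U$, then
\[
\Gamma_w(c)^{1/2}\le\lambda_w^{1/2}+C\big(\eps+Z/\eps^2\big).
\]
\end{proposition}

\begin{proof}
(i) The offset is constant on every triangle that meets $S$. Hence $g_k(\varphi)=0$ on $S$, and $F_0(\varphi)-F^*=\eps^2\langle\Lambda\psi,c\rangle=0$. For $w\notin S$, the function $\psi$ vanishes on $T_w$ and $\xi_{k,w}=0$. Thus
\[
g_{k,w}(\varphi)=\tfrac{\eps^2}2\big(\Gamma_w(c)-\lambda_w\big)+O(\eps^3),
\]
which is negative because $\eps=\theta^4$.

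(ii) For $v\in S$, subtracting $g_{k,v}(\varphi^*)=0$ from $g_{k,v}(\varphi)$ gives
\[
N\big(\chi_{k+\frac12,v}-\chi_{k-\frac12,v}\big)=g_{k,v}(\varphi)-\frac14\sum_{l=k\pm\frac12}\big(2\Gamma_v(\varphi^*_l,\chi_l)+\Gamma_v(\chi_l)\big).
\]
Summing absolute values over $k$, we obtain
\begin{equation}\label{eq:time}
|\chi_{k,v}-\chi_{l,v}|\le G+C\eps D+\tfrac12D^2\le CZ\qquad\forall\,v\in S,\ k,l\in\Gc .
\end{equation}

Next we average the constraints at $w$ over time. For $k\in\Gs$, take $\zeta_k$ proportional to $\frac14-t_k^2$ with $\frac1N\sum\zeta_k=1$, and put $\zeta_{-1/2}=\zeta_{N+1/2}:=0$. The mean of $\frac14-t_k^2$ over $\Gs$ is at least $\frac16$. Hence $0\le\zeta_k\le\frac32$, and $|\zeta_{k+1/2}-\zeta_{k-1/2}|\le6\omega_k$ for $k\in\Gc$. The vector $\bar\varphi:=\sum_{k\in\Gc}\omega_k\hat\zeta_k\varphi_k$ is a convex combination of the $\varphi_k$. From $\sum\zeta_kg_{k,w}(\varphi)\le0$, the convexity of $\Gamma_w$, and $\varphi^*_{k,w}=-\frac{\eps^2}2t_k\lambda_w$, we get
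\[
\Gamma_w(\bar\varphi)\le-2\sum_{k\in\Gs}\zeta_k\big(\varphi_{k+\frac12,w}-\varphi_{k-\frac12,w}\big)
=\eps^2\lambda_w+2\sum_{k\in\Gc}\big(\zeta_{k+\frac12}-\zeta_{k-\frac12}\big)\chi_{k,w}.
\]
Let $v\in S$ be a neighbor of $w$. The coefficients in the last sum add up to zero, so we may replace $\chi_{k,w}$ by $\chi_{k,w}-\chi_{0,v}$. By \eqref{eq:time}, this difference is at most $C\En(\chi_k)^{1/2}+CZ$ in absolute value. Therefore $\Gamma_w(\bar\varphi)\le\eps^2\lambda_w+CZ$. Since $\lambda_w\ge\frac19$ by \eqref{eq:lambda},
\begin{equation}\label{eq:avg}
\Gamma_w(\bar\varphi)^{1/2}\le\eps\lambda_w^{1/2}+CZ/\eps .
\end{equation}

Finally, for $x\in U_\alpha$ we have $\varphi_{k,x}-\eps(\psi_x+c_\alpha)=\chi_{k,x}-\chi_{N,p_\alpha}+O(\eps^2)$. By \eqref{eq:poincare} and \eqref{eq:time}, it follows that $\bar\varphi=\eps c+O(\eps^2+\sqrt nZ)$ at $w$ and its neighbors, where $\psi=0$. The claim follows from \eqref{eq:avg}, the triangle inequality for the seminorm $\Gamma_w^{1/2}$, and $\sqrt n\le1/\eps$.
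\end{proof}

We now compute $\Gamma(c)$ around a gate $j$. By (L2), the vertices at distance $3$ from $p_j$ are distributed as follows:
\begin{equation}\label{eq:ring}
(1,2),\,(2,1),\,(3,0)\in U_{j_1},\qquad(3,-1),\,(3,-2),\,(3,-3)\in U_{j_2},
\end{equation}
the negatives of these six lie in $U_{j_3}$, and the remaining six lie outside $U$. Put $X_l:=c_{j_l}-c_j$ for $l=1,2,3$. On the neighbors of $(2,0)$, in cyclic order, $c-c_j$ takes the values $X_1,X_1,0,0,0,X_2$. On those of $(-2,0)$ it takes the values $X_3,X_3,0,0,0,X_3$. So \eqref{eq:gamma} gives
\begin{equation}\label{eq:gate}
\begin{aligned}
18\,\Gamma_{(2,0)}(c)&=6X_1^2+4X_2^2-2X_1X_2=8\big(\tfrac58X_1+\tfrac38X_2\big)^2+\tfrac{23}8(X_1-X_2)^2,\\
18\,\Gamma_{(-2,0)}(c)&=8X_3^2 .
\end{aligned}
\end{equation}
Note that $\ell_j(c)=\frac58X_1+\frac38X_2-X_3$, which explains the coefficients in \eqref{eq:mean}.

\begin{theorem}\label{thm:encode}
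Consider a layout of a signed mean system on an equilateral mesh, with the marginals \eqref{eq:marginals}. Put $B:=\sum_{j\in E}M_j$ and $W':=W(m_0,m_N')$. For every $N\ge1$ we have $0\le W'\le1$, and the following hold.

{\rm(i)} If the system has a solution in $[-1,1]^I$, then $W(m_0,m_N)\ge W'+\sqrt2\,\eps^5(B-Cn\theta^2)$.

{\rm(ii)} Let $0\le\gamma\le1$. If $\varphi$ is feasible and $F(\varphi)\ge W'+\sqrt2\,\eps^5(B-\gamma\theta)$, then
\begin{equation}\label{eq:read}
y_i:=\frac1\theta\Big(\frac{\varphi_{N,p_i}}{\sqrt2\,\eps}-\frac{\sigma_i}2\Big),\qquad i\in I,
\end{equation}
is a $(\gamma+Cn\theta)$-solution.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:offset}(i) with $c=0$, the potential $\varphi^*$ is feasible. Together with \eqref{eq:F} and \eqref{eq:growth}, this shows that
\begin{equation}\label{eq:Wprime}
W'=F^*+O(n\eps^6).
\end{equation}
Since $F^*=O(n\eps^2)$ and the zero potential is feasible, $0\le W'\le1$.

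(i) Let $y\in[-1,1]^I$ be a solution. Define an offset by
\[
c_i:=\sqrt2\,(1-10\theta^2)\big(\tfrac{\sigma_i}2+\theta y_i\big)\quad(i\in I),
\qquad c_j:=c_{j_3}+\tfrac12\ell_j(c)\quad(j\in J).
\]
Since $\ell_j(\sigma)=2$, we have $\ell_j(c)=\sqrt2(1-10\theta^2)(1+\theta\ell_j(y))$. This lies between $0$ and $\sqrt2(1-10\theta^2)M_j$, and equals the upper bound for $j\in E$. Also $c_j=O(\theta)$ and $\|c\|_\infty\le1$. Using \eqref{eq:lambda}, we check the hypothesis of Proposition~\ref{prop:offset}(i) at each $w\notin S$.
\begin{itemize}
\item Let $w=(\pm2,0)$ at a gate $j$. Here $\frac58X_1+\frac38X_2=-X_3=\frac12\ell_j(c)$ and $(X_1-X_2)^2\le8\theta^2$. By \eqref{eq:gate},
\[
18\Gamma_w(c)\le4(1-10\theta^2)M_j^2+23\theta^2\le18\lambda_w-\theta^2 .
\]
\item The other vertices of $U_j\setminus S$ are $\pm(1,1)$, $\pm(0,2)$, $\pm(-1,2)$, $\pm(-2,2)$ and $\pm(-2,1)$. Up to $O(\theta)$, the offset is $\sigma_i/\sqrt2$ on $U_i$ for $i\in I$, and zero elsewhere. By \eqref{eq:gamma} and \eqref{eq:ring}, the values of $18\Gamma_w(c)$ at these vertices are $3,2,0,3,3$ respectively, up to $O(\theta)$. On the other hand, $18\lambda_w=4+O(\theta)$.
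\item At every other $w\notin S$, we have $\Gamma_w(c)\le\frac83$ because $\|c\|_\infty\le1$, while $\lambda_w\ge4$.
\end{itemize}
Hence $\varphi^*+\eps c$ is feasible. All wires have the same $M_i$, so $\langle z,\psi\rangle=0$, and \eqref{eq:F} gives
\[
F(\varphi^*+\eps c)=F^*+\sqrt2\,(1-10\theta^2)\eps^5B+O(n\eps^6).
\]
Now use \eqref{eq:Wprime} and $B\le2n$.

(ii) Take $c$ and $Z$ as in Proposition~\ref{prop:offset}(ii), and apply that result at the vertices $(\pm2,0)$ of a gate $j$. By \eqref{eq:lambda} and \eqref{eq:gate}, both $|\frac58X_1+\frac38X_2|$ and $|X_3|$ are at most $M_j/\sqrt2+C(\eps+Z/\eps^2)$. Therefore
\begin{equation}\label{eq:each}
\ell_j(c)\le\sqrt2\,M_j+C\big(\eps+Z/\eps^2\big)\qquad\forall\,j\in J .
\end{equation}
We have $\langle z,\varphi_N\rangle=\eps\sum_{j\in E}\ell_j(c)$. So the hypothesis on $F(\varphi)$, combined with \eqref{eq:F}, \eqref{eq:growth} and \eqref{eq:Wprime}, gives
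\begin{equation}\label{eq:sum}
\tfrac18D^2+\tfrac12G+\eps^5\sum_{j\in E}\big(\sqrt2\,M_j-\ell_j(c)\big)\le\sqrt2\,\gamma\theta\eps^5+Cn\eps^6 .
\end{equation}
Inserting \eqref{eq:each} yields $\frac18D^2+\frac12G\le C\eps^5+Cn\eps^3(D+D^2+G)$. Here $Cn\eps^3D\le\frac1{32}D^2+Cn^2\eps^6$, the factor $Cn\eps^3$ is small, and $n^2\eps\le1$. Hence $D^2+G\le C\eps^5$, and so $Z/\eps^2\le C\sqrt\eps=C\theta^2$.

The vector \eqref{eq:read} satisfies $\sqrt2M_j-\ell_j(c)=\sqrt2\,\theta(\beta_j-\ell_j(y))$. Thus \eqref{eq:each} and \eqref{eq:sum} imply
\[
\beta_j-\ell_j(y)\ge-C\theta\quad\forall\,j\in J,\qquad\sum_{j\in E}\big(\beta_j-\ell_j(y)\big)\le\gamma+Cn\theta^3 .
\]
Since $|E|\le n$, each term of this sum is at most $\gamma+Cn\theta$. This completes the proof.
\end{proof}

\section{From linear programs to meshes}\label{sec:layout}
Fix an $\LP$ instance $Ax\le b$, $x\in[-1,1]^d$, with $r$ rows, size $s$ and precision $L$. We say that a mean system \emph{represents} it if two conditions hold.
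\begin{itemize}
\item If the instance is feasible, then the mean system has a solution in $[-1,1]^I$.
\item For some $\eta=2^{-O(L)}$, an explicit linear map followed by clipping to $[-1,1]^d$ sends every $\eta$-solution to a point $x$ with $Ax\le b+2^{-L}\one$.
\end{itemize}
We abbreviate $u*v:=\frac58u+\frac38v$.

\begin{proposition}\label{prop:mean}
The instance is represented by a mean system with $O(sL)$ constraints, whose right-hand sides have $O(L)$ bits.
\end{proposition}

\begin{proof}
Multiply $A$ and $b$ by $2^{-L-1}$, and put $K:=4L+4$. Round $A$ to multiples of $2^{-K}$, add $d2^{-K}$ to $b$, and round $b$ up. All entries now lie in $(-1,1)$. Every solution of the old system solves the new one. A point of the box that violates the new system by at most $2^{-K}$ violates the old one by at most $2^{-L}$.

Introduce an unknown $y_0$ as an origin. Since constraints are invariant under translation, we may assume $y_0=0$ when analyzing them. Then
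\[
(y_0*u)*(v*y_0)=\tfrac{15}{64}(u+v),\qquad(y_0*w)*y_0=\tfrac{15}{64}w .
\]
So the relation $w=u+v$ is expressed by five equations of the form \eqref{eq:mean}, with four auxiliary unknowns. In an $\eta$-solution it holds up to $O(\eta)$. The bounds $u\le\beta$ and $-u\le\beta$ are expressed by $u*u-y_0\le\beta$ and $y_0*y_0-u\le\beta$.

Take unknowns $x'_q$, standing for $2^{-L}x_q$, with the bounds $\pm x'_q\le2^{-L}$. Give each row $p$ a running sum that starts at $y_0$. For each nonzero entry $A_{pq}$, form a \emph{block} of $O(L)$ constraints. It imposes $u_{l-1}=u_l+u_l$ for $1\le l\le K$, where $u_0=x_q'$. It then adds to the running sum, or subtracts from it, the $u_l$ selected by the binary digits of $|A_{pq}|$. Finally, bound the last sum of row $p$ by $2^{-L}b_p$.

Since $d\le2^L$, a feasible $x$ gives a solution in $[-1,1]^I$. In an $\eta$-solution, $u_l=2^{-l}x'_q+O(\eta)$, so each row sum is correct up to $O(dL\eta)$. Hence $2^Lx'$, clipped to the box, violates the rounded system by at most $2^{O(L)}\eta$.
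\end{proof}

\subsection{Tiles}
A \emph{tile} is a rhombus of the triangular lattice whose side length is a large even absolute constant. We use two kinds.
\begin{itemize}
\item A \emph{wire tile} has some marked sides and one wire joining their midpoints. It is empty if no side is marked.
\item A \emph{constraint tile} stands for a constraint $u*v-w\le\beta$ or $u*v-w=\beta$. Three of its sides are marked $u,v,w$, in any order, and a wire ends at the midpoint of each. The tile also contains an inner wire $w'$ and two gates. The first gate carries the given constraint with $w'$ in place of $w$. The second carries $w*w-w'=0$.
\end{itemize}
We require (L1) and (L2) in each tile. Within distance $10$ of its boundary, we require that there are no gates and that the wires are straight lattice segments ending at the marked midpoints.

Such tiles exist. Extend the terminals of a gate along the rays $\pm(3,2+k)$ and $\pm(5+k,-3-k)$, $k\ge0$. The $k$th point of each ray is at distance $5+k$ from the gate. Points on different rays differ by at least $5$ in one coordinate. The rays have four distinct directions, and the two belonging to $j_3$ are consecutive. Thus each of the finitely many tile types has a planar polygonal drawing that agrees with these rays near its gates; reflecting the first gate gives the other cyclic order of $u,v,w$. Magnify the drawings and replace their arcs by nearby lattice paths.

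Suppose tiles are glued side to side into an equilateral mesh, with every marked side glued to a marked side. Merge the wires that meet. The result is a layout of a signed mean system, in which the inner wires have sign $-1$ and all other wires have sign $1$.

\subsection{Two layouts}
\begin{proposition}\label{prop:layout}
The instance is represented by a signed mean system with a layout on either of the following equilateral meshes.

{\rm(F)} A lattice parallelogram with $O(rdL^2)$ triangles.

{\rm(S)} A mesh with boundary and $O(sL^2)$ triangles. It comes with a map $\Pi$ to the lattice plane that sends triangles isometrically onto lattice triangles, and a continuous height function $h$ that is affine with slope $O(sL)$ on each triangle. The map $(\Pi,h)$ is injective.
\end{proposition}

\begin{proof}
(F) Arrange the blocks of Proposition~\ref{prop:mean} in an $r\times d$ array, with the bounds in its first row and last column. We draw each unknown as a tree on a grid, allowing crossings. The unknown $x'_q$ runs along column $q$. The running sums pass from block to block along the rows. The unknown $y_0$ reaches every block along a spanning tree of the array. Within a block, use one horizontal track for each unknown, and one vertical track for each occurrence in a constraint or link to a neighboring block. Each block then fits in an $O(L)\times O(L)$ grid.

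At each crossing, cut both trees, and treat the pieces as separate unknowns. Call the four ends $u,v,u',v'$ in cyclic order. Put a new unknown $w$ in the middle and impose
\[
u*v=w,\qquad u'*v=w,\qquad u'*v'=w .
\]
These constraints fit in three of the four quadrants without crossings. They have a solution $w$ exactly when $u=u'$ and $v=v'$, and an $\eta$-solution has $|u-u'|+|v-v'|=O(\eta)$. Refine the grid by a constant factor to make room, and replace each grid point by a tile.

Solutions in $[-1,1]^I$ extend to the new system. Errors only add up along the trees, so an $\eta$-solution of the new system gives an $O(rdL^2\eta)$-solution of the old one. Thus the new system represents the instance.

(S) Form a graph with one node for each constraint and one path for each unknown. The path has one node for each occurrence of the unknown, joined to the corresponding constraint. This graph is connected through $y_0$ and has degree at most $3$. Call its nodes \emph{left} nodes, and subdivide every edge by a \emph{right} node. We get a bipartite graph with $e=O(sL)$ edges. Each node will be a tile, and each edge a \emph{ribbon}, that is, a chain of wire tiles.

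Index the positions of tiles in the plane by $\mathbb Z^2$, and let $H:=\lceil\log_2e\rceil$. The columns $0,6,\dots,6(H+1)$ are \emph{ramps}, and the rows $2,0,-2$ are \emph{lanes}. Put the $i$th left node over $(-3,0)$ and the $i$th right node over $(6H+9,0)$, both at height $i$. A ribbon crosses each ramp in a single tile, in one of the lanes, and its height varies affinely across that tile. Elsewhere it is level. It changes lanes only in the columns halfway between two ramps.

The ribbons of a left node leave through distinct sides among the top, right and bottom ones. They go to lanes $2$, $0$ and $-2$ respectively, with at most one bend. The \emph{left rank} of a ribbon, in $\{0,\dots,e-1\}$, is its position in the lexicographic order by left node and lane. The first ramp takes each ribbon to the height given by its left rank. The right end is symmetric and defines the \emph{right rank}.

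The $H$ middle ramps perform a radix sort. In the $l$th of them, a ribbon uses lane $0$ or $2$ according to the $l$th lowest binary digit of its right rank. Its new height is its position after stably sorting the current order by that digit. After these $H$ ramps, its height equals its right rank, as required.

In each ramp, ribbons in the same lane have the same vertical order at both ends, so they do not meet. Between two ramps, distinct ribbons have distinct heights. Before the first ramp and after the last, ribbons of equal height belong to the same node and meet only on its tile. Hence $(\Pi,h)$ is injective. The map $\Pi$ is locally injective, so $|T_v|\le6$ for all $v$. There are $O(eH)=O(sL^2)$ tiles. The resulting system differs from that of Proposition~\ref{prop:mean} only by the inner wires, so it represents the instance.
\end{proof}

\begin{theorem}\label{thm:reduction}
From an $\LP$ instance one can compute a mesh embedded in $\R^3$, strictly positive probability vectors $m_0,m_N,m_N'$ and a threshold $\tau$, all with $O(L)$-bit rational data, such that the following hold for every $N\ge1$.

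{\rm(i)} If the instance is feasible, then $W(m_0,m_N)-W(m_0,m_N')\ge\tau+2^{-CL}$.

{\rm(ii)} Let $\varphi$ be a feasible potential whose objective value for $(m_0,m_N)$ is at least $W(m_0,m_N')+\tau$. An explicit affine map, followed by clipping, sends $\varphi$ to a point $x\in[-1,1]^d$ with $Ax\le b+2^{-L}\one$.

The mesh may be taken to be a lattice parallelogram with $O(rdL^2)$ triangles. It may also be taken to be a surface with boundary that has $O(sL^2)$ triangles and all angles in $[59^\circ,61^\circ]$. The construction takes time $L^{O(1)}$ per triangle.
\end{theorem}

\begin{proof}
Take a layout from Proposition~\ref{prop:layout}, with its tolerance $\eta=2^{-O(L)}$. Apply Theorem~\ref{thm:encode} with $\gamma:=\eta/2$ and with $\theta=2^{-O(L)}$ a power of two so small that $Cn\theta\le\gamma/4$. Choose a dyadic number $\tau$ with
\[
\sqrt2\,\eps^5\big(B-\tfrac34\gamma\theta\big)\le\tau\le\sqrt2\,\eps^5\big(B-\tfrac12\gamma\theta\big).
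\]
On the equilateral mesh, $\tau$ is separated from the thresholds in both parts of Theorem~\ref{thm:encode} by a margin of at least $\gamma\theta\eps^5/4=2^{-O(L)}$. This gives (i) and (ii) in case (F), before normalization.

In case (S), embed the mesh by $\Pi+\delta h\,(1,1,1)$ with $\delta>0$. The vector $(1,1,1)$ is normal to the lattice plane. Each triangle is therefore deformed by a linear map with singular values in $[1,1+\delta']$, where $\delta':=CsL\delta$. The new forms $\tilde\Gamma_v$ satisfy $\varkappa^{-1}\Gamma_v\le\tilde\Gamma_v\le\varkappa\Gamma_v$ with $\varkappa:=(1+\delta')^4$. Since $\Gamma$ is quadratic, if $\varphi$ is feasible for one of the two meshes, then $\varphi/\varkappa$ is feasible for the other. In particular, the costs agree up to a factor $\varkappa$. As $W'$ and $|\tau|$ are at most $1$, the thresholds move by $O(\varkappa-1)$. For a suitable $\delta=2^{-O(L)}$, this is less than half the margin, and all angles lie in $[59^\circ,61^\circ]$. In (ii) we apply \eqref{eq:read} to $\varphi/\varkappa$.

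Finally, divide $\tau$ and the vectors \eqref{eq:marginals} by the total mass $|S|+n\eps^4$. The entries of $\Lambda$ are multiples of $1/180$, so all data have $O(L)$ bits. The construction uses only sorting and local operations on such numbers.
\end{proof}

\section{Complexity of the discretized problem}\label{sec:complexity}
We first record the reductions in the opposite direction. They come from \cite{clz} and \cite{bn}; we add only the estimates needed in finite precision.

\begin{proposition}\label{prop:upper}
Fix $N$. If $\LP$ has exponent $a$, then so does $\SOCP$. If $\SOCP$ has exponent $a$, then so does $\DOT$.
\end{proposition}

\begin{proof}
The first claim is proved in Appendix~\ref{sec:bn}. For the second, all edge lengths and areas lie between $2^{-CL}$ and $2^{CL}$. Since the mesh is connected, $\max u-\min u\le2^{CL}\langle\one,\Gamma(u)\rangle^{1/2}$ for all $u\in\R^V$. Let $\varphi$ be optimal, so that its objective value is nonnegative. Apply \eqref{eq:parts} with end values $m_0,m_N$ and with $\rho_k=\one/n$ for $k\in\Gs$. Writing $Y:=\sum\omega_k\langle\one,\Gamma(\varphi_k)\rangle$, we get
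\[
\frac Y2+\frac1N\sum_{k\in\Gs}\|g_k(\varphi)\|_1\le2^{CL}\sqrt Y .
\]
Thus $Y$ and all $g_k(\varphi)$ are bounded by $2^{O(L)}$. After subtracting a constant, $\|\varphi\|_\infty\le2^{CL}$. We may therefore restrict \eqref{eq:dot} to this box.

Each constraint has the form $\nu+\frac14\|Q\varphi\|^2\le0$, with $\nu$ linear in $\varphi$. As in \cite[Section 4]{clz}, this is equivalent to $\|(Q\varphi;1+\nu)\|\le1-\nu$. The resulting system has size $O(s)$. Round its coefficients to $O(L)$ bits, and relax the right-hand sides to absorb the rounding error. A point of the box that violates the exact cone constraints by at most $\eta\le1$ has $g_k(\varphi)\le\eta'\one$, where $\eta'=2^{O(L)}\eta$. Subtracting $\eta'k/N$ from $\varphi_k$ makes it feasible and lowers the objective by $\eta'$. After rescaling the box, bisection on the objective value determines $W$ to within $2^{-L}$ from $O(L)$ instances of $\SOCP$, each of size $O(s)$ and precision $O(L)$.
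\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $N\ge1$ and every $a\ge1$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\LP$ has exponent $a$.
\item[\rm(b)] $\SOCP$ has exponent $a$.
\item[\rm(c)] $\DOT$ has exponent $a$.
\item[\rm(d)] $\DOT$ has exponent $a$ when restricted to strictly positive marginals on embedded meshes with boundary whose angles lie in $[59^\circ,61^\circ]$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial. Assume (d). Given an $\LP$ instance, build the surface of Theorem~\ref{thm:reduction}, and compute both costs to within $2^{-CL}/4$. Answer ``yes'' exactly when the computed difference is at least $\tau+2^{-CL}/2$. By part (i) of that theorem, every feasible instance is accepted. If an instance is accepted, the true difference is at least $\tau$. Part (ii), applied to an optimal potential, then gives a point of the box with $Ax\le b+2^{-L}\one$. The total time is $(sL^2)^aL^{O(1)}=s^aL^{O(1)}$.
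\end{proof}

\begin{theorem}\label{thm:flat}
Suppose that, for some $N\ge1$, the problem $\DOT$ has exponent $a$ when restricted to strictly positive marginals on parallelograms of the equilateral lattice. Then $\LP$ with an $r\times d$ matrix can be solved in time $(rd)^aL^{O(1)}$.
\end{theorem}

\begin{proof}
Repeat the last argument with the parallelogram of Theorem~\ref{thm:reduction}.
\end{proof}

\begin{remark}
\rm Consider any improvement of the method of \cite{clz}, for instance by preconditioning, multigrid, restarts or Newton steps. Suppose that its setup and each iteration take time $sL^{O(1)}$, and that it finds the cost to within $2^{-L}$ in $s^\delta L^{O(1)}$ iterations. If it does so on almost equilateral surfaces, then it solves every $\SOCP$ instance in time $s^{1+\delta}L^{O(1)}$. For comparison, the best bound we know even for general sparse linear equations is nearly quadratic \cite{kelner}. If it does so only on flat parallelograms, it still solves dense $d\times d$ instances of $\LP$ in time $d^{2+2\delta}L^{O(1)}$. The case $\delta=0$ includes linear convergence at a rate independent of the mesh size and the marginals. It would give nearly linear time for dense LP, whereas the fastest methods we know, beginning with \cite{cls}, cost as much as matrix multiplication.
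\end{remark}

\begin{remark}
\rm The theorems ask only for the cost. They therefore apply to any solver that returns a feasible potential, or a feasible density and momentum, whose objective value is within $2^{-L}$ of the optimum. Also, the reduction increases the precision only by a constant factor. So a running time of $s^a\mathtt{Tol}^{-o(1)}$ for accuracy $\mathtt{Tol}=2^{-L}$ transfers to $\LP$ in the same way.
\end{remark}

\section{Conclusions}\label{sec:con}
We proved that the SOCP reformulation of discretized DOT on surfaces can be reversed at high accuracy, with only a polylogarithmic loss in size when the data and the inverse accuracy are polynomially bounded. For a fixed number of time steps, this transport problem has the same worst-case exponent as general linear and second-order cone programming. Badly shaped triangles are not needed, and for dense programs a flat uniform mesh suffices.

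Two questions remain. Our marginals are positive, but the ratio of their largest to their smallest entry grows with the instance. We do not know whether the problem is easier when this ratio is bounded. We also do not know whether the dense bound of Theorem~\ref{thm:flat} can be improved on flat meshes by using the time variable as a third dimension of the layout.

\appendix
\section{Polyhedral approximation in finite precision}\label{sec:bn}
Given an $\SOCP$ instance, introduce a variable for each entry of $Q_ix+e_i$, for each right-hand side, and for the norms of the initial segments of each vector $Q_ix+e_i$. This leaves linear constraints of total size $O(s)$, and $O(s)$ constraints of the form $\sqrt{u^2+v^2}\le w$. Following \cite{bn}, take $K=O(L)$ and $\alpha_l:=\pi/2^{l+1}$, and replace each of the latter by
\begin{gather*}
p_0\ge|u|,\qquad q_0\ge|v|,\qquad p_K\le w,\qquad q_K\le p_K\tan\alpha_K,\\
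p_l=p_{l-1}\cos\alpha_l+q_{l-1}\sin\alpha_l,\qquad
q_l\ge|q_{l-1}\cos\alpha_l-p_{l-1}\sin\alpha_l|\qquad(1\le l\le K).
\end{gather*}
If $\sqrt{u^2+v^2}\le w$, take equality in all constraints involving absolute values. Then $(p_l,q_l)$ has norm $\sqrt{u^2+v^2}$ and argument in $[0,\alpha_l]$, so the system is satisfied. All new variables may thus be confined to a box of radius $R=2^{O(L)}$.

Conversely, suppose that a point of this box violates each constraint by at most $\eta$. Then $q_l\ge-\eta$ for all $l$, and hence $p_K\ge-CK\eta$. Also $|q_K|\le R\tan\alpha_K+\eta$, and the norm of $(p_l,q_l)$ drops by at most $2\eta$ at each step. Therefore
\[
\sqrt{u^2+v^2}\le w+C\big(K\eta+R2^{-K}\big).
\]
These errors add up along each chain of partial norms. Choose $K=O(L)$ and $\eta=2^{-O(L)}$ so that the total is below $2^{-L}$. Round the coefficients to $O(L)$ bits so that each constraint changes by at most $\eta/4$ on the box, and relax each constraint by $\eta/4$. After rescaling the new variables, we obtain an $\LP$ instance of size $O(sL)$ and precision $O(L)$. It is feasible if the $\SOCP$ instance is, and any point that violates it by at most $\eta/2$ violates the $\SOCP$ instance by at most $2^{-L}$.

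\small
\begin{thebibliography}{99}
\bibitem{bb} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84:375--393, 2000.
\bibitem{bn} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.
\bibitem{cklpps} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{Proc. FOCS}, 2022.
\bibitem{clz0} L. Chen, Y. Lin, and Y. Zhou. An efficient second-order cone programming approach for dynamic optimal transport on staggered grid discretization. arXiv:2505.05424, 2025.
\bibitem{clz} L. Chen, Y. Lin, and Y. Zhou. An efficient augmented Lagrangian framework for dynamic optimal transport on surfaces based on second-order cone programming reformulation. arXiv:2506.08988, 2025.
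\bibitem{cls} M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM}, 68(1), 2021.
\bibitem{dlx} H. Dahal, R. Lai, and Y. Xu. Scalable dynamic optimal transport via distributed linearized ADMM. arXiv:2607.26407, 2026.
\bibitem{dkz} M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.
\bibitem{dw} V. Dujmovi\'c and D. R. Wood. Stacks, queues and tracks: layouts of graph subdivisions. \emph{Discrete Math. Theor. Comput. Sci.}, 7:155--202, 2005.
\bibitem{ftnb} E. Facca, G. Todeschi, A. Natale, and M. Benzi. Efficient preconditioners for solving dynamical optimal transport via interior point methods. arXiv:2209.00315, 2022.
\bibitem{itai} A. Itai. Two-commodity flow. \emph{J. ACM}, 25:596--611, 1978.
\bibitem{kelner} J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.
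\bibitem{kz} R. Kyng and P. Zhang. Hardness results for structured linear systems. In \emph{Proc. FOCS}, 2017.
\bibitem{lav} H. Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. \emph{Math. Comp.}, 90:739--786, 2021.
\bibitem{lccs} H. Lavenant, S. Claici, E. Chien, and J. Solomon. Dynamical optimal transport on discrete surfaces. \emph{ACM Trans. Graph.}, 37(6), 2018.
\bibitem{mccoll} W. F. McColl. Planar crossovers. \emph{IEEE Trans. Comput.}, C-30:223--225, 1981.
\bibitem{ppo} N. Papadakis, G. Peyr\'e, and E. Oudet. Optimal transport with proximal splitting. \emph{SIAM J. Imaging Sci.}, 7:212--238, 2014.
\bibitem{pw} D. Pr\r{u}\v{s}a and T. Werner. Universality of the local marginal polytope. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 37:898--904, 2015.
\bibitem{tskn} B. Ta\c{s}kesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is \#P-hard. arXiv:2203.01161, 2022.
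\end{thebibliography}

\end{document}
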